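\documentclass[a4paper,12pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\PX}{\mathbf{P}(\X)}
\newcommand{\DE}{D_{\E}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\supp}{supp}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem*{mainthm}{Theorem}
\theoremstyle{definition}
\newtheorem{defi}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{ex}[lemma]{Example}

\title{A short proof of the optimality\\ of partition models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A theorem of Rauh says that the maximal information divergence from a $k$-dimensional exponential family on $N$
  points is at least $\log(N/(k+1))$, and that only partition models with blocks of equal size attain this value. This
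  article gives a short proof from the definitions: the divergence is averaged over the vertices of one polytope, and
  the partition is read off from the edges. The same averaging inequality yields Rauh's classification for the value
  $\log(2)$. Together with Tverberg's theorem it also shows that the best possible bound is
  $\log\lceil N/(k+1)\rceil$. This proves the first half of a conjecture of Rauh. The second half fails on seven
  points.
\end{abstract}

\section{Introduction}

Consider an exponential family $\E$ on a set $\X$ with $N$ elements. The error made in approximating a distribution $P$
by members of $\E$ is measured by $\DE(P)=\inf_{Q\in\E}D(P\|Q)$, where $D(P\|Q)$ is the information divergence. The
study of the worst case $\max\DE$ goes back to Ay~\cite{Ay}. Rauh~\cite{Rauh13} investigated how small it can be when
the dimension of $\E$ is prescribed, using the following notions.

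\begin{defi}
  For $0\le k<N$ let $D_{N,k}$ be the infimum of $\max\DE$ over the $k$-dimensional exponential families on $\X$. A
  family is \emph{dimension $D$-optimal} if it has the least dimension among the families with $\max\DE\le D$.
\end{defi}

His main theorem~\cite[Theorem~28]{Rauh13} singles out the \emph{partition families}, whose members are the positive
distributions that are constant on the blocks of a fixed partition of $\X$.

\begin{mainthm}[Rauh]
  If $\dim\E=k$, then $\max\DE\ge\log(N/(k+1))$. Equality holds only if $\E$ is a partition family with $k+1$ blocks of
  equal size.
\end{mainthm}

For the value $\log(2)$ he also described the optimal families when $N$ is odd~\cite[Theorems~19 and~20]{Rauh13}.
See~\cite{MRA} for a survey that includes the theorem, and~\cite{AH} for more recent work on $\max\DE$. No proofs other
than the original ones seem to have appeared.

The purpose of this article is to prove all three theorems more simply. The starting point is that the sum of $\DE$ and
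the entropy is affine on each \emph{fibre}, that is, on each set of distributions with given expectations of the
sufficient statistics. Averaging within a fibre therefore gives a lower bound for $\max\DE$ from which the reference
measure has disappeared. As in~\cite{Rauh13}, the main theorem comes from the fibre of the uniform distribution. Here,
however, it is proved in a single case, and no projection onto $\E$ is needed. Section~\ref{sec:discussion} compares the
arguments in detail.

The same bound leads to the solution of a problem left open in~\cite{Rauh13}. Conjecture~29 there asserts that
$D_{N,k}=\log\lceil N/(k+1)\rceil$, and that a dimension $D_{N,k}$-optimal family must be a partition family if it
contains the uniform distribution. The first assertion is true (Theorem~\ref{thm:exact}), and the second is false
(Example~\ref{ex:seven}).

Sections~\ref{sec:prelim} and~\ref{sec:part} contain three short lemmas. Section~\ref{sec:log2} treats the value
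$\log(2)$. Section~\ref{sec:opt}, which does not depend on Section~\ref{sec:log2}, proves the main theorem and then
turns to the conjecture.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Exponential families and their fibres}

Write $\PX$ for the set of probability distributions on $\X$, $U$ for the uniform distribution and $\delta_x$ for the
point measure at $x$. For $u\in\R^{\X}$ and $\Z\subseteq\X$ put $u(\Z)=\sum_{x\in\Z}u(x)$, and let $u^+,u^-$ be the
positive and negative parts of $u$. The entropy of $P\in\PX$ and its divergence from a measure $Q$ are
\[
  H(P)=-\sum_{x\in\supp(P)}P(x)\log P(x),\qquad D(P\|Q)=\sum_{x\in\supp(P)}P(x)\log\frac{P(x)}{Q(x)}.
\]
Recall that $D(P\|Q)\ge0$ for $Q\in\PX$, and that $H(P)\le\log|\supp(P)|$, with equality only if $P$ is uniform on its
support.

An \emph{exponential family} is given by a strictly positive \emph{reference measure} $\nu$ and a linear space
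$\T\subseteq\R^{\X}$ that contains the constants:
\[
  \E=\{Q\in\PX : Q>0,\ \log Q-\log\nu\in\T\}.
\]
Its dimension is $\dim\T-1$, and its \emph{normal space} is $\Nc=\T^{\perp}$. Every $u\in\Nc$ satisfies $u(\X)=0$, and
every member of $\E$ can serve as the reference measure. As an infimum of continuous functions, $\DE$ is upper
semicontinuous, so it attains its maximum. The \emph{fibre} of $P\in\PX$ is the polytope $\PX\cap(P+\Nc)$.

The first formula below is a well-known relative of the Pythagorean identity, cf.~\cite[Section~2]{RM}.

\begin{lemma}
  \label{lem:average}
  Let $P_1,\dots,P_s$ lie in one fibre, and let $M=\sum_i\lambda_iP_i$ be a convex combination. Then
  \begin{align}
    \DE(P_i)-\DE(P_j)&=D(P_i\|\nu)-D(P_j\|\nu),\label{eq:diff}\\
    \sum_i\lambda_i\DE(P_i)&\ge H(M)-\sum_i\lambda_iH(P_i).\label{eq:average}
  \end{align}
\end{lemma}
\begin{proof}
  For $Q\in\E$ the function $P\mapsto D(P\|Q)-D(P\|\nu)=-\langle P,\log Q-\log\nu\rangle$ is constant on the fibre.
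  Hence so is its infimum over $Q$, which gives~\eqref{eq:diff}. On the fibre, therefore,
  $\DE(P)+H(P)=\mathrm{const}-\langle P,\log\nu\rangle$ is affine in $P$. Thus
  $\sum_i\lambda_i(\DE(P_i)+H(P_i))=\DE(M)+H(M)\ge H(M)$.
\end{proof}

If the $P_i$ have pairwise disjoint supports and all $\lambda_i=1/s$, then the right side of~\eqref{eq:average} is
$\log(s)$.

\subsection{Faces of a fibre}

Two elementary facts about polytopes will be used, see~\cite{Ziegler}. Every relative interior point is a convex
combination of all the vertices with strictly positive weights. The graph formed by the vertices and edges is connected,
so the edge directions span the linear space parallel to the polytope.

For $j=0$ the next lemma is the usual support bound, see~\cite[Proposition~3.2]{Ay} and~\cite[Corollary~3]{AH}.

\begin{lemma}
  \label{lem:faces}
  Let $G$ be a $j$-dimensional face of a fibre, and let $S$ be the union of the supports of its vertices. Then
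  $|S|\le\dim\T+j$.
\end{lemma}
\begin{proof}
  The average $P$ of the vertices of $G$ has support $S$. The vectors $u\in\Nc$ supported in $S$ form a space of
  dimension at least $|S|-\dim\T$. For each such $u$ and small $\epsilon$, the points $P\pm\epsilon u$ lie in the
  fibre, and hence in the face $G$. So $|S|-\dim\T\le j$.
\end{proof}

\section{Partition models}
\label{sec:part}

\begin{defi}
  The \emph{partition family} of a partition of $\X$ is the exponential family for which $\nu=1$ and $\T$ consists of
  the functions that are constant on each block. Its closure is the \emph{partition model}.
\end{defi}

Here $\dim\T$ is the number of blocks. Upper bounds for $\DE$ will come from the following remark, which holds for every
exponential family $\E$ with closure $\ol\E$:
\begin{equation}
  \label{eq:dominate}
  \text{if $Q\in\ol\E$ and $P\le cQ$, then $\DE(P)\le\log(c)$.}
\end{equation}
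Indeed, $D(P\|Q)\le\log(c)$, and $D(P\|\cdot)$ is continuous at $Q$ because $Q$ is positive on $\supp(P)$. The following
formula is due to Mat\'u\v{s} and Ay~\cite{MA}.

\begin{lemma}
  \label{lem:partition}
  A partition family whose largest block has $c$ elements satisfies $\max\DE=\log(c)$.
\end{lemma}
\begin{proof}
  Averaging $P$ within each block gives $Q\in\ol\E$ with $P\le cQ$, so~\eqref{eq:dominate} applies. If $x$ lies in a
  largest block, then $Q(x)\le1/c$ for all $Q\in\E$, so $\DE(\delta_x)\ge\log(c)$.
\end{proof}

\section{Families with maximal divergence $\log(2)$}
\label{sec:log2}

The \emph{mixture} of two sets of distributions consists of all convex combinations of a member of the first and a
member of the second. The following statement combines Theorems~19 and~20 of~\cite{Rauh13}.

\begin{thm}
  \label{thm:log2}
  If $\max\DE=\log(2)$, then $\dim\E\ge\lceil N/2\rceil-1$. If the dimension equals this bound, then the following
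  hold.
  \begin{enumerate}
  \item[(i)] If $N$ is even or $U\in\E$, then $\E$ is a partition family.
  \item[(ii)] If $N$ is odd, then $\ol\E$ is the mixture of the closure of a one-dimensional family $\E_{\Z}$ on a
    three-element set $\Z$ and a partition model on $\X\setminus\Z$. Both have maximal divergence $\log(2)$. (For $N=3$
    the second component is absent.)
  \end{enumerate}
\end{thm}

The proof uses the function
\[
  \ol D(u)=\sum_{x\in\supp(u)}u(x)\log\frac{|u(x)|}{\nu(x)},\qquad u\in\Nc,
\]
introduced in~\cite{Rauh11}. In~\cite{Rauh13} the next two identities are deduced from the theory of the local
maximizers of $\ol D$ developed in~\cite{Rauh11,MR}. They also follow directly from Lemma~\ref{lem:average}.

\begin{lemma}
  \label{lem:zero}
  If $\max\DE=\log(2)$, then $\ol D(u)=0$ and $v(\X\setminus\supp(u))=0$ for all $u,v\in\Nc$.
\end{lemma}
\begin{proof}
  Since $u(\X)=0$, the function $\ol D$ is homogeneous. For the first identity one may therefore assume that $u^+$ and
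  $u^-$ are probability distributions. They lie in one fibre and have disjoint supports. By~\eqref{eq:average} the mean
  of $\DE(u^+)$ and $\DE(u^-)$ is at least $\log(2)$, so both equal $\log(2)$. Now~\eqref{eq:diff} gives
  $\ol D(u)=D(u^+\|\nu)-D(u^-\|\nu)=0$.

  The summands of $\ol D(u+tv)$ with $u(x)\neq0$ are differentiable at $t=0$. Hence, as $t\downarrow0$,
  \[
    0=\ol D(u+tv)-\ol D(u)=v(\X\setminus\supp(u))\,t\log t+O(t).
  \]
  Dividing by $t\log t$ and passing to the limit gives the second identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log2}]
  By Gaussian elimination there are a basis $u_1,\dots,u_m$ of $\Nc$ and points $x_1,\dots,x_m$ such that $u_i(x_i)=1$
  and $u_i(x_j)=0$ for $j\ne i$. The sets
  \[
    \Z_i=\supp(u_i)\setminus\bigcup_{j\ne i}\supp(u_j)
  \]
  are disjoint, and $x_i\in\Z_i$. Apply Lemma~\ref{lem:zero} to $v=u_i$ and a generic linear combination $u$ of the
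  other $u_j$, so that $\supp(u)=\bigcup_{j\ne i}\supp(u_j)$. This gives $u_i(\Z_i)=0$, whence $|\Z_i|\ge2$. Thus
  $m\le\lfloor N/2\rfloor$, and $\dim\E=N-1-m\ge\lceil N/2\rceil-1$.

  Suppose that $m=\lfloor N/2\rfloor$. Then at most one point $z$ lies outside all the $\Z_i$, and for such a point
  $u_i(z)=u_i(\X)-u_i(\Z_i)=0$. Hence $\supp(u_i)=\Z_i$. All these sets are pairs, except that for odd $N$ one of them,
  say $\Z_1$, may be a triple. The family $\E$ consists of the positive distributions $Q$ with
  \[
    \langle u_i,\log Q-\log\nu\rangle=0,\qquad i=1,\dots,m.
  \]
  If $\Z_i=\{x,y\}$, then $u_i=\pm(\delta_x-\delta_y)$, and $\ol D(u_i)=0$ gives $\nu(x)=\nu(y)$. So the $i$th equation
  reads $Q(x)=Q(y)$.

  (i) It suffices to exclude a triple when $U\in\E$. Take $\nu=1$. If $\Z_1$ were a triple, some multiple $u$ of $u_1$
  would take the values $p,1-p,-1$ on it, with $0<p<1$. Then $\ol D(u)=p\log p+(1-p)\log(1-p)\ne0$, contradicting
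  Lemma~\ref{lem:zero}.

  (ii) Let $\Z=\X\setminus(\Z_2\cup\dots\cup\Z_m)$, and let $\E_{\Z}$ be the family on $\Z$ with reference measure
  $\nu|_{\Z}$ and normal space $\R u_1$. The equations say that $Q$ is constant on each of the pairs $\Z_2,\dots,\Z_m$
  and that the conditional distribution $Q(\cdot\mid\Z)$ lies in $\E_{\Z}$. Taking closures gives the mixture. Its
  partition component has maximal divergence $\log(2)$ by Lemma~\ref{lem:partition}. Inequality~\eqref{eq:average},
  applied to the normalizations of $u_1^+$ and $u_1^-$, gives $\max D_{\E_{\Z}}\ge\log(2)$. The reverse inequality
  holds because $D(P\|Q(\cdot\mid\Z))\le D(P\|Q)$ whenever $P$ is supported in $\Z$ and $Q\in\E$.
\end{proof}

\section{Optimal families of arbitrary dimension}
\label{sec:opt}

Here is the main theorem in full.

\begin{thm}
  \label{thm:main}
  Every $k$-dimensional exponential family $\E$ on $\X$ satisfies
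  \[
    \max\DE\ge\log\frac{N}{k+1},
  \]
  with equality if and only if $\E$ is a partition family with $k+1$ blocks of equal size. In particular, if $k+1$
  divides $N$, then $D_{N,k}=\log(N/(k+1))$, and these partition families are exactly the dimension $D_{N,k}$-optimal
  families.
\end{thm}
\begin{proof}
  Put $d=k+1=\dim\T$, and let $F$ be the fibre of $U$. Since $U>0$, the polytope $F$ contains a neighbourhood of $U$ in
  $U+\Nc$. So $U=\sum_V\lambda_VV$, where $V$ runs over all vertices of $F$ and every $\lambda_V>0$. Each vertex is
  supported on at most $d$ points by Lemma~\ref{lem:faces}, and~\eqref{eq:average} gives
  \[
    \max\DE\;\ge\;\sum_V\lambda_V\DE(V)\;\ge\;\log(N)-\sum_V\lambda_VH(V)\;\ge\;\log(N/d).
  \]

  Suppose that equality holds throughout. Then all vertices have the same value of $\DE$, and each is uniform on exactly
  $d$ points. By Lemma~\ref{lem:faces} the two ends $V,W$ of an edge together occupy at most $d+1$ points, so
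  \[
    V-W=\tfrac1d(\delta_x-\delta_y)
  \]
  for some $x,y\in\X$. Moreover $\nu(x)=\nu(y)$ by~\eqref{eq:diff}. Join $x$ and $y$ whenever they arise from an edge in
  this way, and partition $\X$ into the components of the resulting graph. The edge directions of $F$ span $\Nc$, so
  $\T=\Nc^{\perp}$ consists of the functions that are constant on each block, and $\log\nu$ is one of them. Hence $\E$
  is a partition family with $d$ blocks.

  By Lemma~\ref{lem:partition}, a partition family with $d$ blocks has $\max\DE=\log(N/d)$ exactly when its blocks have
  equal size. Such families exist if $d$ divides $N$, and the inequality shows that every family of smaller dimension
  has a larger maximum. This gives the last assertion.
\end{proof}

The rest of this section concerns the conjecture. It uses the following classical result, which plays no part in the
proofs above.

\begin{mainthm}[Tverberg~\cite{Tverberg}, see also~\cite{BS}]
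  Any family of at least $(r-1)(k+1)+1$ points of $\R^k$, not necessarily distinct, can be split into $r$ disjoint
  subfamilies whose convex hulls have a common point.
\end{mainthm}

\begin{thm}
  \label{thm:exact}
  $D_{N,k}=\log\lceil N/(k+1)\rceil$ for all $0\le k<N$.
\end{thm}
\begin{proof}
  Let $r=\lceil N/(k+1)\rceil$, so that $N\ge(r-1)(k+1)+1$. Given a $k$-dimensional family $\E$, choose a basis
  $1,a_1,\dots,a_k$ of $\T$, and apply Tverberg's theorem to the points $(a_1(x),\dots,a_k(x))$, $x\in\X$. The $r$
  convex combinations that represent the common point are distributions with disjoint supports in one fibre.
  By~\eqref{eq:average}, $\max\DE\ge\log(r)$. By Lemma~\ref{lem:partition}, this value is attained by a partition into
  $k+1$ blocks whose sizes differ by at most one.
\end{proof}

The second half of the conjecture fails because the smaller blocks of a partition can leave room for a perturbation.

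\begin{ex}
  \label{ex:seven}
  Let $\X=\{1,\dots,7\}$, and let $\E$ consist of the distributions proportional to
  \[
    (1,\,1,\,3^t,\,4^t,\,s,\,s,\,s),\qquad t\in\R,\ s>0.
  \]
  This exponential family has dimension two and contains $U$. Some of its members take four distinct values, whereas a
  two-dimensional partition family has only three blocks. So $\E$ is not a partition family.

  Write any $P\in\PX$ as $\lambda P'+(1-\lambda)P''$, with distributions $P'$ on $\{1,2,3,4\}$ and $P''$ on
  $\{5,6,7\}$. Put $p=P'(\{1,2\})$ and
  \[
    Q'=\begin{cases}
      \frac19(1,1,3,4) & \text{if } p<\frac14,\\[2pt]
      \frac14(1,1,1,1) & \text{if } \frac14\le p\le\frac34,\\[2pt]
      \frac1{31}(12,12,4,3) & \text{if } p>\frac34.
    \end{cases}
  \]
  These choices correspond to $t=1,0,-1$, and in each case $P'\le(p,p,1-p,1-p)\le3Q'$. Let $Q''$ be uniform on
  $\{5,6,7\}$. Then $Q=\lambda Q'+(1-\lambda)Q''$ lies in $\ol\E$, and $P\le3Q$. By~\eqref{eq:dominate} and
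  Theorem~\ref{thm:exact}, $\max\DE=\log(3)=D_{7,2}$. Families of smaller dimension have maximal divergence at least
  $\log(4)$, so $\E$ is dimension $D_{7,2}$-optimal.
\end{ex}

\section{Discussion}
\label{sec:discussion}

The idea of testing $\DE$ on distributions of small support in the fibre of $U$ is Rauh's. His proof of
Theorem~\ref{thm:main} first assumes $U\in\E$ and obtains the inequality from the $rI$-projection and the Pythagorean
identity. For the equality case it exchanges support points by means of a Carath\'eodory covering, shows that the convex
support is a simplex, and invokes a characterization of partition families by their convex supports. A second argument
then handles $U\notin\E$ by comparing $\E$ with an auxiliary family.

In the proof above, averaging over all vertices covers every reference measure at once, so the projections, the second
case and the auxiliary family are not needed. The edges of the fibre take the place of the exchange step. Since they
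span the normal space, they determine both $\T$ and the reference measure directly, without passing through the convex
support. This step is reminiscent of the theorem of Kaibel and Wolff~\cite{KW} that simple $0/1$-polytopes are products
of simplices, although that theorem is not used.

For Theorem~\ref{thm:log2} the saving is larger. The original proof rests on the correspondence between the local
maximizers of $\DE$ and of $\ol D$, on the criticality conditions for $\ol D$, on the description of $\ol\E$ by circuit
equations, and on four lemmas that analyse the coparallel classes of a matroid. Its idea of counting disjoint sets on
which normal vectors sum to zero is kept here. The tools are replaced by Lemma~\ref{lem:average}, one expansion in $t$
and one choice of basis.

Theorem~\ref{thm:exact} determines $D_{N,k}$ in all cases. A description of all families attaining this value remains
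open when $k+1$ does not divide $N$, and Example~\ref{ex:seven} shows that it must go beyond partition models even for
the uniform reference measure.

\end{document}
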